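# Sharp basins of attraction for consensus seeking gradient descent flows on $C^1$ manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus is known to be asymptotically stable for the gradient descent flow of the disagreement function on a closed analytic manifold. We prove that it is exponentially stable on every closed $C^1$ manifold, and we determine the size of the basin of attraction. If the tangent spaces have modulus of continuity $\omega$, then $N$ agents within distance $r$ of each other synchronize over every connected network as soon as $\sum_{k\le N}\omega(r/k)^2$ is below a dimensional constant. For every $\omega$, a surface in $\mathbb R^3$ shows that this criterion is sharp up to the value of the constant. On $C^{1,\alpha}$ manifolds the worst-case size of the basin is therefore of order $1$ for $\alpha>1/2$, of order $1/\log N$ for $\alpha=1/2$, and of order $N^{1-1/(2\alpha)}$ for $\alpha<1/2$.

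*Keywords:* multi-agent systems, consensus, basin of attraction, exponential stability, manifolds of low regularity.

## 1 Introduction

Agents confined to a manifold $\mathcal M\subset\mathbb R^m$ can seek agreement by running the linear consensus protocol and discarding the normal part of their velocities. On the circle, this consensus seeking system (CSS) is the homogeneous Kuramoto model. Markdahl [1] used the Łojasiewicz inequality to prove that consensus is asymptotically stable when $\mathcal M$ is closed and analytic, and showed that this fails on a telescope-shaped surface. That leaves open how much regularity is needed, and how close the agents of a large network must start.

This paper answers both questions in terms of the quantity
$$
S(r,N):=\sum_{k=1}^N\omega(r/k)^2, \tag{1}
$$
where $\omega$ is a modulus of continuity of the tangent spaces, $N$ is the number of agents, and $r$ bounds their initial distances. There are three contributions.

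(i) If $S(r,N)$ is small, the agents converge exponentially to a common point, for every connected graph and all weights (Theorem 7). This applies to every closed $C^1$ manifold.

(ii) For every $\omega$ there is a closed surface that carries stable non-consensus equilibria of diameter at most $r$ whenever $r$ is small and $S(r,N)$ is large (Theorem 3).

(iii) A basin independent of $N$ is consequently guaranteed if and only if $\sum_k\omega(1/k)^2<\infty$ (Corollary 8). In that case the network may also be directed and time-varying (Theorem 9).

### 1.1 Literature review

The algorithm goes back to Sarlette and Sepulchre [2]. Tron, Afsari and Vidal [3] prove local convergence of an intrinsic discrete-time version under curvature bounds, from a set that depends on the graph diameter. For extrinsic discrete-time versions, local linear rates are due to Chen et al. [4] on Stiefel manifolds, and to Deng and Hu [5] and Hu, Zhang and Deng [6] on compact submanifolds. The last two works are, with [1], the closest to ours. They assume proximal smoothness, which for a manifold amounts to $C^{1,1}$ regularity. Their guarantees require either a neighborhood that shrinks with $N$ or sufficiently many communication rounds per step. On spheres, open hemispheres are basins for all networks; see [7] and its references. Sidorenko and Thunberg [8] allow nonsmooth star-shaped hypersurfaces, for a different algorithm based on radial projection. We know of no earlier general stability theorem for the CSS below $C^{1,1}$ regularity.

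Several of our tools adapt known ideas. Conti, De Lellis and Székelyhidi [9] exploit the fact that mollifying an embedding changes its metric only by quadratic terms. De Lellis and Inauen [10] use this to identify $1/2$ as a critical Hölder exponent for isometric embeddings. A cancellation of the same kind underlies Lemma 5, although we assume no extra regularity of the metric. Our counterexample starts from the lacunary series that show the sharpness of Young's integration theorem [11], with frequencies selected in the manner of Oskolkov [12]. Geometrically weighted sums of sorted states, which appear in Lemma 6, are used as Lyapunov functions by Hendrickx and Tsitsiklis [13].

## 2 Preliminaries

### 2.1 Manifolds and moduli

Let $\mathcal M\subset\mathbb R^m$ be an embedded $C^1$ manifold of dimension $n$ that is closed, i.e., compact and without boundary. Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$.

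A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and nowhere else. Concavity implies that $\omega(h)/h$ is nonincreasing. We say that $\mathcal M$ *has modulus* $\omega$ if, for some $R>0$,
$$
\|P_x-P_y\|\le\omega(|x-y|)\qquad\text{for all }x,y\in\mathcal M\text{ with }|x-y|\le R. \tag{2}
$$
By uniform continuity of $P$, every closed $C^1$ manifold has a modulus. A closed $C^{1,\alpha}$ manifold has modulus $\Lambda h^\alpha$ for some $\Lambda$. We allow $N=\infty$ in (1).

The constants denoted by $C$, or implied by $\lesssim$ and $O(\cdot)$, depend only on $m$.

### 2.2 Whitney extension

**Proposition 1** (Whitney, Glaeser; [14], [15, Ch. VI]). *Let $\xi_i\in\mathbb R^2$ be finitely many distinct points. Suppose that $z_i\in\mathbb R$ and $G_i\in\mathbb R^2$ satisfy*
$$
|G_i-G_j|\lesssim\omega(|\xi_i-\xi_j|),\qquad |z_j-z_i-\langle G_i,\xi_j-\xi_i\rangle|\lesssim|\xi_i-\xi_j|\,\omega(|\xi_i-\xi_j|).
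$$
*Then there is $f\in C^\infty(\mathbb R^2)$ with $|\nabla f(\xi)-\nabla f(\xi')|\lesssim\omega(|\xi-\xi'|)$ that equals $z_i+\langle G_i,\xi-\xi_i\rangle$ near each $\xi_i$.*

The function $f$ is the standard extension, which glues the affine functions of the nearest data points by a Whitney partition of unity. It is smooth off the data set and affine near each isolated data point.

### 2.3 Consensus seeking systems

The CSS for $N\ge2$ agents is
$$
\dot x_i=P_{x_i}\sum_{j=1}^N a_{ij}(t)(x_j-x_i),\qquad x_i\in\mathcal M, \tag{3}
$$
where the weights $a_{ij}\ge0$ are measurable and locally bounded. For constant symmetric weights, (3) is the gradient descent flow of $V=\frac12\sum_{i<j}a_{ij}|x_i-x_j|^2$ studied in [1]. Write $\operatorname{diam}x=\max_{i,j}|x_i-x_j|$. The consensus manifold is $\mathcal C=\{x\in\mathcal M^N:\operatorname{diam}x=0\}$.

A solution is a locally Lipschitz curve in $\mathcal M^N$ that satisfies (3) almost everywhere. Solutions exist for all $t\geq 0$ by compactness and Carathéodory's theorem, applied in charts. They need not be unique, and our results hold for all of them.

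For constant symmetric weights on a connected graph, the Laplacian spectral gap $\lambda_2>0$ satisfies
$$
\sum_{i<j}a_{ij}|u_i-u_j|^2\ge\lambda_2\sum_i|u_i-\bar u|^2\ge\tfrac12\lambda_2(\operatorname{diam}u)^2 \tag{4}
$$
for all vectors $u_i$ with mean $\bar u$.

## 3 Main results

We begin with the obstruction, a surface on which agents get stuck near $\mathcal C$ when $S(r,N)$ is large. We then prove convergence on every manifold when $S(r,N)$ is small. For this we construct coordinates in which (3) is a perturbation of linear consensus, and show that linear consensus tolerates the perturbation.

### 3.1 Stable equilibria near consensus on a compact hypersurface

**Lemma 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\omega$ be a modulus, $\rho>0$ and $q\in\mathbb N$, and suppose that*
$$
\omega(\rho)\le\varepsilon_0,\qquad \sum_{k=1}^q2^k\omega(2^{-k}\rho)^2\ge50. \tag{5}
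$$
*Then there is a smooth $f:\mathbb R^2\to\mathbb R$, supported in $\{|\xi|<3\rho\}$, with $|\nabla f(\xi)-\nabla f(\xi')|\lesssim\omega(|\xi-\xi'|)$ and the following property. For every $N\ge2^q$, the CSS on the graph of $f$, over some connected network of $N$ agents with unit weights, has an exponentially stable equilibrium $x$ with $0<\operatorname{diam}x\le3\rho$.*

**Proof.** The CSS commutes with dilations, so assume $\rho=1$. Put $\varepsilon=\omega(1)$, $Q=2^q$ and $w_k=\omega(2^{-k})$. By (5), $Q\ge25/\varepsilon^2$, so we may assume $Q\ge8$.

*Step 1: frequencies.* Set $k_1=1$. While $k_l<q$, let $k_{l+1}$ be the least $k\in(k_l,q]$ such that
$$
w_k\le\tfrac12w_{k_l}\quad\text{and}\quad 2^kw_k\ge2\cdot2^{k_l}w_{k_l},
$$
or $q$ if there is none. Put $\nu_l=2^{k_l}$.

One of the two conditions fails at $k=k_{l+1}-1$. If the first fails, then $w_k\le4w_{k_{l+1}}$ on the block $k_l\le k<k_{l+1}$. If the second fails, then $2^kw_k\le2\nu_lw_{k_l}$ on this block. The sum of $2^kw_k^2$ over the block is therefore at most $16\nu_{l+1}w_{k_{l+1}}^2+8\nu_lw_{k_l}^2$. Adding the term $k=q$, we get $50\le25\sum_l\nu_lw_{k_l}^2$. Hence we can choose $0<c_l\le w_{k_l}$ with
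$$
\sum_l\nu_lc_l^2=2.
$$

For $h>0$, each term $w_{k_l}\min(1,\nu_lh)$ is at most $\omega(h)$. Apart from the last term, these terms at least double while $\nu_lh\le1$ and at least halve once $\nu_lh>1$. Thus
$$
\sum_lc_l\min(1,\nu_lh)\le5\omega(h). \tag{6}
$$
In particular, $\sum c_l\le5\varepsilon$ and $\sum c_l\nu_l\le5Q\omega(1/Q)$.

*Step 2: a closed curve with nearly vertical acceleration.* Define
$$
A(s)=\sum_lc_l\sin\nu_ls,\qquad B(s)=\sum_lc_l\cos\nu_ls,\qquad\theta(s)=\int_0^sBA'.
$$
The mean of $BA'$ is $\frac12\sum\nu_lc_l^2=1$. The $\nu_l$ are distinct powers of two, so $\nu_l\le2|\nu_j-\nu_l|$ for $j\ne l$. It follows that $\theta(s)-s$ is a sum of terms $b\,c_jc_l\sin\nu s$, at most two for each pair $(j,l)$, with $|b|\le1$, $\nu$ even and $|\nu|\le\nu_j+\nu_l$. Writing $h=|s-s'|$ and using (6),
$$
\theta(s+\pi)=\theta(s)+\pi,\qquad|\theta(s)-s|\lesssim\varepsilon^2,\qquad|\theta(s)-\theta(s')|\lesssim h+\varepsilon\omega(h).
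$$

Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$, and set
$$
T=(e\operatorname{sech}A,\ \tanh A),\qquad G=e\sinh A-e^\perp B\cosh A,\qquad\mathbf n=(-G,1).
$$
Since $\theta'=BA'$, direct computation gives
$$
\langle T,\mathbf n\rangle=0,\qquad T'=A'\operatorname{sech}^2\!A\;\mathbf n. \tag{7}
$$
For $h\le\pi$ we have $\varepsilon h\le\pi\omega(h)$, and therefore
$$
|G|\lesssim\varepsilon,\qquad|G(s)-G(s')|\lesssim\omega(h). \tag{8}
$$

The horizontal part of $T$ changes sign under $s\mapsto s+\pi$, and its vertical part is odd. So $\gamma(s)=(0,-1,0)+\int_0^sT$ is $2\pi$-periodic, with $\gamma'=(\cos s,\sin s,0)+O(\varepsilon)$. By (7) and (8), for $h\le\pi$,
$$
|\langle\mathbf n(s),\gamma(s')-\gamma(s)\rangle|=\Big|\int_s^{s'}\langle\mathbf n(s)-\mathbf n(\sigma),T(\sigma)\rangle\,d\sigma\Big|\lesssim h\omega(h). \tag{9}
$$

*Step 3: the agents.* Let $\delta=2\pi/Q$, $s_i=i\delta$ and $\eta=10\pi\delta\omega(\delta)$. For $i\in\mathbb Z/Q\mathbb Z$ put
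$$
x_i=(\xi_i,z_i)=\gamma(s_i)+(-1)^i\eta\,\mathbf n(s_i).
$$
By (7) and (8), the second difference of $\gamma$ at $s_i$ is
$$
\int_{-\delta}^\delta(\delta-|\sigma|)T'(s_i+\sigma)\,d\sigma=\mu_i\mathbf n(s_i)+O(\eta\omega(\delta)),\qquad|\mu_i|\le\delta^2\sup|A'|\le\eta.
$$
The second difference of the alternating term is $-4(-1)^i\eta\,\mathbf n(s_i)+O(\eta\omega(\delta))$. Both errors are horizontal, because the last coordinate of $\mathbf n$ is constant. The number $\beta_i=\mu_i-4(-1)^i\eta$ satisfies $|\beta_i|\ge3\eta$. Hence there are $G_i\in\mathbb R^2$ with
$$
x_{i+1}-2x_i+x_{i-1}=\beta_i(-G_i,1),\qquad|G_i-G(s_i)|\lesssim\omega(\delta). \tag{10}
$$

Let $h\in[\delta,\pi]$ be the circular distance between $s_i$ and $s_j$. Then $|\xi_i-\xi_j|\ge2\sin(h/2)-C\varepsilon h\ge h/2$ if $\varepsilon_0$ is small. By (8)–(10),
$$
|G_i-G_j|\lesssim\omega(h),\qquad|\langle(-G_i,1),x_j-x_i\rangle|\lesssim h\omega(h)+\eta+h\omega(\delta)\lesssim h\omega(h).
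$$
Proposition 1 yields a smooth $f$ whose graph, near $x_i$, is the plane through $x_i$ normal to $(-G_i,1)$. On $\{|\xi|\le3\}$ we have $|f|+|\nabla f|\lesssim\varepsilon$. We may therefore multiply $f$ by a fixed cutoff, equal to one on $\{|\xi|\le2\}$ and supported in $\{|\xi|<3\}$, without losing the bound on the increments of $\nabla f$.

*Step 4: stability.* Connect the $Q$ agents in a cycle, and attach any remaining agents as leaves to agent $0$, placing them at $x_0$. By (10) this is an equilibrium. Its diameter is $2+O(\varepsilon)$.

The surface is flat near each agent, so for small tangent displacements $\zeta_i$ the CSS is exactly the linear gradient flow of $\frac12\sum_{i<j}a_{ij}|\zeta_i-\zeta_j|^2$. If this form vanishes, all $\zeta_i$ equal one vector $\zeta$, orthogonal to every $(-G_i,1)$. By (10), the periodic sequence $\langle\zeta,x_i\rangle$ has zero second differences and is constant. So $\zeta$ is orthogonal to $x_{Q/4}-x_{3Q/4}$, $x_{Q/2}-x_0$ and $(-G_0,1)$. These vectors are within $O(\varepsilon)$ of $(2,0,0)$, $(0,2,0)$ and $(0,0,1)$, so $\zeta=0$. The form is positive definite, and the equilibrium is exponentially stable. ∎

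**Theorem 3.** *There is an absolute constant $C_*$ such that for every modulus $\omega$ there is a closed $C^1$ surface $\mathcal M\subset\mathbb R^3$ with modulus $\omega$, smooth except possibly at one point, with the following property. Whenever*
$$
r\le1,\qquad\omega(r)\le1,\qquad S(r,N)\ge C_*,
$$
*the CSS over some connected network of $N$ agents with unit weights has an exponentially stable equilibrium $x\notin\mathcal C$ with $\operatorname{diam}x\le r$.*

**Proof.** Let $b\le\varepsilon_0$ be a small absolute constant. Consider all $\rho\in\{2^{-1},2^{-2},\dots\}$ such that $\omega(\rho)\le1$ and (5) holds for the modulus $b\omega$ and some $q$. For each such $\rho$, let $f_\rho$ be given by Lemma 2 with the least such $q$. Set
$$
f(\xi)=\sum_\rho f_\rho\big(\xi-(20\rho,0)\big).
$$
The supports are disjoint and accumulate only at the origin. Also $|\nabla f_\rho|\lesssim b\omega(\rho)$ and $|f_\rho|\lesssim b\rho\omega(\rho)$. So $f$ is $C^1$ and smooth off the origin, and $|\nabla f(\xi)-\nabla f(\xi')|\lesssim b\omega(|\xi-\xi'|)$. For small $b$, we have $|f|\le1$ and the graph of $f$ satisfies (2) for all pairs of points.

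Take a smooth closed surface that contains a horizontal disc centered at the origin. Dilate it until it agrees with the horizontal plane in the ball of radius $20$ and satisfies $\|P_x-P_y\|\le\omega(1)|x-y|$. Replacing the plane by the graph of $f$ in that ball gives a closed surface satisfying (2) with $R=1$.

Given $r$ and $N$, choose a dyadic $\rho\in(r/6,r/3]$ and let $q=\lfloor\log_2N\rfloor$. By concavity,
$$
S(r,N)\le\sum_{k=0}^q2^k\omega(2^{-k}r)^2\le108\sum_{k=1}^q2^k\omega(2^{-k}\rho)^2.
$$
With $C_*=5400/b^2$, condition (5) holds for $b\omega$, $\rho$ and $q$. The patch $f_\rho$ then carries the required equilibrium. ∎

**Example 4.** In this construction, use instead the dilates $f_\rho(\xi)=\rho f_1(\xi/\rho)$ of a single patch $f_1$ from Lemma 2. The result is a closed Lipschitz surface, smooth except at one point. On it, one fixed cycle graph has stable non-consensus equilibria arbitrarily near $\mathcal C$. Thus $C^1$ cannot be weakened to Lipschitz in the stability theorem below. ◆

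### 3.2 Almost linear coordinates

**Lemma 5.** *There is $c_1=c_1(m)>0$, and for every closed manifold $\mathcal M$ with modulus $\omega$ there is $r_0>0$, such that the following holds. Let $r\le r_0$, $2\le N\le\infty$ and $S:=S(r,N)\le c_1$. Let $p\in\mathcal M$ and $\mathcal U=\{x\in\mathcal M:|x-p|<20r\}$. Then there are a map $\Phi:\mathcal U\to\mathbb R^n$ with $\Phi(p)=0$ and linear maps $L_x:\mathbb R^m\to\mathbb R^n$ such that, for all $x,y\in\mathcal U$ and $d=|y-x|$,*
$$
d/2\le|\Phi(y)-\Phi(x)|\le2d, \tag{11}
$$
$$
|\Phi(y)-\Phi(x)-L_xP_x(y-x)|\lesssim S\Big(\frac{d^2}r+\frac dN\Big). \tag{12}
$$

**Proof.** Assume first that $N<\infty$. We smooth $\mathcal M$ at all scales from $r$ down to $\ell:=r/N$ and transport coordinates along the normals of the smoothed manifolds.

*Step 1: smoothing.* Take $p=0$ and $T_p\mathcal M=\mathbb R^n\times\{0\}$. By compactness we can choose $r_0$, independently of $p$, so that $\mathcal U$ lies in a piece of $\mathcal M$ of diameter at most $R$ which is the graph of a map $f_0$ on $\{|\xi|<30r\}$ with $\|Df_0\|\le1$. Multiply $f_0$ by a cutoff at scale $r$ that equals one on $\{|\xi|\le20r\}$. Replace $\omega$ by $\min(\omega,\omega(r))$, which leaves $S$ unchanged. Since $|f_0|\lesssim r\omega(r)$ and $\|Df_0\|\lesssim\omega(r)$, we obtain a compactly supported $f$ on $\mathbb R^n$ whose graph contains $\mathcal U$ and which satisfies
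$$
\|Df\|\lesssim\omega(r),\qquad\|Df(\xi)-Df(\xi')\|\lesssim\omega(|\xi-\xi'|).
$$

Put
$$
K=\frac{\omega(r)^2}r+\int_\ell^r\frac{\omega(\sigma)^2}{\sigma^2}\,d\sigma.
$$
The substitution $\sigma=r/k$ and the monotonicity of $\omega$ give
$$
rK\le2S,\qquad\omega(h)^2\le Kh\quad\text{for all }h\ge\ell. \tag{13}
$$

For $\sigma\in[\ell,r]$, let $f_\sigma$ be the convolution of $f$ with a standard even mollifier at scale $\sigma$. The usual estimates are
$$
|f_\sigma-f|\lesssim\sigma\omega(\sigma),\qquad\|Df_\sigma-Df\|+|\partial_\sigma f_\sigma|\lesssim\omega(\sigma),
$$
$$
\|D^2f_\sigma\|+\|D\partial_\sigma f_\sigma\|\lesssim\omega(\sigma)/\sigma,\qquad\|D^3f_\sigma\|\lesssim\omega(\sigma)/\sigma^2.
$$
Let $\mathcal M_\sigma$ be the graph of $f_\sigma$, with tangent projections $P^\sigma$ and second fundamental form $\mathrm{II}$. Let $W=(I-P^\sigma)(0,\partial_\sigma f_\sigma)$ be its normal velocity. Then
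$$
|W|\lesssim\omega(\sigma),\qquad|\mathrm{II}|+|\nabla W|\lesssim\omega(\sigma)/\sigma,\qquad|\nabla\mathrm{II}|\lesssim\omega(\sigma)/\sigma^2. \tag{14}
$$
Mollification preserves the modulus of $Df$. So for $x,y\in\mathcal M_\sigma$, and likewise on the graph of $f$,
$$
\|P^\sigma_x-P^\sigma_y\|\lesssim\omega(|y-x|),\qquad|(I-P^\sigma_x)(y-x)|\lesssim|y-x|\,\omega(|y-x|). \tag{15}
$$

*Step 2: normal transport.* Define diffeomorphisms $F_\sigma:\mathbb R^n\to\mathcal M_\sigma$ by
$$
F_r(a)=(a,f_r(a)),\qquad\partial_\sigma F_\sigma=W\circ F_\sigma.
$$
They exist because the horizontal component of $F_\sigma$ is the flow of a smooth, compactly supported, $\sigma$-dependent vector field on $\mathbb R^n$, namely the horizontal component of $W$.

Let $g_\sigma=DF_\sigma^\top DF_\sigma$, with Christoffel symbols $\Gamma_\sigma$. Since $W$ is normal, the first variation formulas read
$$
H:=\partial_\sigma g=-2\langle\mathrm{II},W\rangle,\qquad\partial_\sigma\Gamma^k_{ij}=\tfrac12g^{kl}(\nabla_iH_{jl}+\nabla_jH_{il}-\nabla_lH_{ij}).
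$$
By (14), $|H|_g\lesssim\omega(\sigma)^2/\sigma$ and $|\nabla H|_g\lesssim\omega(\sigma)^2/\sigma^2$. At $\sigma=r$ we have $\|g-I\|\lesssim\omega(r)^2$ and $|\Gamma|\lesssim\|Df_r\|\|D^2f_r\|\lesssim\omega(r)^2/r$. Integrating first the equation for $g$ and then the one for $\Gamma$ gives
$$
\|g_\sigma-I\|\lesssim S,\qquad|\Gamma_\sigma|\lesssim K\qquad(\ell\le\sigma\le r). \tag{16}
$$
The slope of $\mathcal M_\sigma$ is $O(\omega(r))$, so its intrinsic and Euclidean distances agree up to a factor $1+O(S)$. Hence $|F_\sigma(b)-F_\sigma(a)|=(1+O(S))|b-a|$.

*Step 3: projected chords of $\mathcal M_\ell$.* Fix $a,b\in\mathbb R^n$, let $h=|b-a|$, and define
$$
E_\sigma=DF_\sigma(a)^\top\big(F_\sigma(b)-F_\sigma(a)\big)-g_\sigma(a)(b-a).
$$
We claim that
$$
|E_\ell|\lesssim Kh^2. \tag{17}
$$

Let $\tau$ be the point of $[\ell,r]$ nearest to $h$. Then $\omega(h)\le\omega(\tau)$, since $\omega$ was truncated. By the Gauss formula, $\partial_{ij}F_\tau=\Gamma^k_{ij}\partial_kF_\tau+\mathrm{II}_{ij}$. On the segment $[a,b]$, (14) and (15) give $|DF_\tau(a)^\top\mathrm{II}_{ij}|\lesssim\omega(h)\omega(\tau)/\tau$, which is at most $K$ by (13). Taylor's formula and (16) yield $|E_\tau|\lesssim Kh^2$. This proves (17) if $h\le\ell$.

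If $h>\ell$, then for $\ell\le\sigma\le\tau\le h$ we have, writing $W$ for $W\circ F_\sigma$,
$$
\partial_\sigma E_\sigma=DW(a)^\top\big(F_\sigma(b)-F_\sigma(a)\big)+DF_\sigma(a)^\top W(b)-H(a)(b-a).
$$
In the first term, split the chord into its tangential and normal parts at $F_\sigma(a)$. Since $\langle\partial_iW,\partial_jF_\sigma\rangle=H_{ij}/2$, the tangential part contributes $O(h\omega(\sigma)^2/\sigma)$, as does the third term. By (14) and (15), the normal part contributes $O(h\omega(h)\omega(\sigma)/\sigma)$. The second term is $O(\omega(h)\omega(\sigma))$, because $W(b)$ is normal at $F_\sigma(b)$. As $\sigma\le h$, all these terms are $O(h\omega(h)\omega(\sigma)/\sigma)$. By (13) and the Cauchy–Schwarz inequality,
$$
|E_\ell-E_\tau|\lesssim h\,\omega(h)\int_\ell^\tau\frac{\omega(\sigma)}\sigma\,d\sigma\le h\sqrt{Kh}\sqrt{Kh}=Kh^2.
$$
This proves (17).

*Step 4: return to $\mathcal M$.* For $x\in\mathcal U$, choose a nearest point $x'=F_\ell(a)$ of $\mathcal M_\ell$ and set
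$$
\Phi(x)=a,\qquad L_x=g_\ell(a)^{-1}DF_\ell(a)^\top,\qquad P'=P^\ell_{x'}.
$$
Then $L_x=L_xP'$ and $\|L_x\|\lesssim1$. The vector $x-x'$ is normal to $\mathcal M_\ell$ at $x'$ and has length $O(\ell\omega(\ell))$. Consequently $\|P'-P_x\|\lesssim\omega(\ell)$.

For $y\in\mathcal U$, let $d'=|y'-x'|$. Since $P^\ell$ has Lipschitz constant $O(\omega(\ell)/\ell)$,
$$
|P'(y-x)-P'(y'-x')|=|(P'-P^\ell_{y'})(y-y')|\lesssim\omega(\ell)^2d'. \tag{18}
$$
Both chords make an angle $O(\omega(r))$ with the range of $P'$, so (18) implies $d'=(1+O(S))d$. Together with Step 2, this gives (11) when $c_1$ is small.

Next, by (15),
$$
|P'(I-P_x)(y-x)|=|(P'-P_x)(I-P_x)(y-x)|\lesssim\omega(\ell)\omega(d)d\le\omega(\ell)^2d+Kd^2, \tag{19}
$$
where the last step uses (13) if $d\ge\ell$. Estimate (17) says that $\Phi(y)-\Phi(x)=L_x(y'-x')+O(Kd^2)$. With (18) and (19), the left side of (12) is therefore $O(Kd^2+\omega(\ell)^2d)$. By (13), $K\le2S/r$ and $\omega(\ell)^2\le2S/N$, which proves (12). Subtract a constant to get $\Phi(p)=0$.

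For $N=\infty$, apply the finite case for every $N$. By the Arzelà–Ascoli theorem, a subsequence of the maps $\Phi$ converges. For each $x$, take a limit point of the bounded maps $L_x$ along this subsequence. Both inequalities pass to the limit. ∎

Suppose that all agents of a solution of (3) lie in $\mathcal U$ during some time interval. Put
$$
u_i=\Phi(x_i)/(2r),\qquad d_{ij}=|u_i-u_j|,
$$
so that $|x_i-x_j|\le4rd_{ij}$ and $|x_i-p|\le4r|u_i|$. The $u_i$ are locally Lipschitz. Applying (12) to $x_i(t)$ and $x_i(t+h)$ and letting $h\to0$ gives $|2r\dot u_i-L_{x_i}\dot x_i|\lesssim S|\dot x_i|/N$ almost everywhere. Inserting (3) and applying (12) to each pair $x_i,x_j$, we obtain
$$
\dot u_i=\sum_ja_{ij}(u_j-u_i)+e_i,\qquad|e_i|\le\kappa\sum_ja_{ij}\Big(d_{ij}^2+\frac{d_{ij}}N\Big), \tag{20}
$$
with $\kappa\lesssim S$. For the coordinates constructed with $N=\infty$, the terms $d_{ij}/N$ are absent, whatever the number of agents.

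### 3.3 Robustness of linear consensus

The terms $d_{ij}/N$ in (20) can push an outermost agent further out, so the usual maximum principle is not available. The next lemma replaces it.

**Lemma 6.** *There is $\kappa_0=\kappa_0(m)\in(0,1/32]$ with the following property. Let $u_1,\dots,u_N:[0,t_*]\to\mathbb R^n$ be Lipschitz and satisfy (20) with symmetric weights and $\kappa\le\kappa_0$. If $|u_i(0)|\le1$ and $|u_i(t)|\le4$ for all $i$ and $t$, then $|u_i(t)|\le3$ for all $i$ and $t$, and*
$$
\int_0^{t_*}\sum_{i<j}a_{ij}\Big(d_{ij}^2+\frac{d_{ij}}N\Big)dt\le3N. \tag{21}
$$

**Proof.** Consider
$$
U=\frac12\sum_i|u_i|^2+\frac1N\sum_{i<j}d_{ij},\qquad U(0)\le\frac{3N}2.
$$
Let $\operatorname{sgn}v=v/|v|$ and $\operatorname{sgn}0=0$. Almost everywhere,
$$
\dot U=\sum_i\langle b_i,\dot u_i\rangle,\qquad b_i=u_i+\frac1N\sum_k\operatorname{sgn}(u_i-u_k),\qquad|b_i|\le5.
$$
Since $\operatorname{sgn}$ is a monotone map, keeping only the terms $k=i,j$ gives $\langle b_i-b_j,u_i-u_j\rangle\ge d_{ij}^2+2d_{ij}/N$. By symmetry of the weights,
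$$
\dot U\le-(1-10\kappa)\sum_{i<j}a_{ij}\Big(d_{ij}^2+\frac{d_{ij}}N\Big).
$$
As $U\ge0$ and $10\kappa\le1/2$, this proves (21).

To control individual agents, fix $z$ in the unit ball of $\mathbb R^n$ and put $\psi_i=\frac12|u_i-z|^2$. Define
$$
U_z=\max_w\sum_iw_i\psi_i,
$$
where $w$ ranges over the permutations of $(2^{-1},\dots,2^{-N})$. Then $U_z(0)\le2$ and $U_z\ge\frac14|u_i-z|^2$ for every $i$.

For almost every $t$, we have $\dot U_z=\sum_iw_i\dot\psi_i$ with $w$ a maximizer at time $t$. Such a $w$ is ordered like $\psi$, and $|w_i-w_j|\ge(w_i+w_j)/3$ for $i\ne j$. Using $\langle u_i-z,u_j-u_i\rangle=\psi_j-\psi_i-d_{ij}^2/2$ and $|u_i-z|\le5$, we find
$$
\begin{aligned}
\dot U_z&\le\sum_{i<j}a_{ij}\Big[-(w_i-w_j)(\psi_i-\psi_j)+(w_i+w_j)\Big(\big(5\kappa-\tfrac12\big)d_{ij}^2+\frac{5\kappa d_{ij}}N\Big)\Big]\\
&\le\sum_{i<j}a_{ij}\Big(\frac{5\kappa d_{ij}}N-\frac{|\psi_i-\psi_j|}3\Big)_+.
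\end{aligned}
$$
Now $\psi_i-\psi_j=\langle u_i-u_j,\frac12(u_i+u_j)-z\rangle$. As a function of $z$, each positive part is therefore supported in a slab of width $30\kappa/N$ and bounded by $5\kappa d_{ij}/N$. Its average over the unit ball is $O(\kappa^2d_{ij}/N^2)$.

Integrate in time and average over $z$. By (21),
$$
\tfrac14|u_i(t)|^2\le\operatorname{avg}_zU_z(t)\le2+\frac{C\kappa^2}{N^2}\cdot3N^2.
$$
The right side is at most $9/4$ when $\kappa_0$ is small. ∎

### 3.4 Convergence on closed $C^1$ manifolds

Fix $c=c(m)\in(0,c_1]$ so small that $S\le c$ implies $\kappa\le\kappa_0$ in (20). The radius $r_0$ is that of Lemma 5. It depends only on $\mathcal M$ and $\omega$.

**Theorem 7.** *Let $\mathcal M\subset\mathbb R^m$ be a closed $C^1$ manifold with modulus $\omega$. Suppose that the weights are symmetric, that $r\le r_0$, and that*
$$
\sum_{k=1}^N\omega(r/k)^2\le c.
$$
*Then every solution of (3) with $\operatorname{diam}x(0)\le r$ has the following properties.*

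*(i) Each $x_i$ stays within $12r$ of $x_1(0)$, has finite length, and converges to a point $x_i^\infty$. Moreover, $x_i^\infty=x_j^\infty$ whenever $\int_0^\infty a_{ij}\,dt=\infty$.*

*(ii) If the weights are constant and the graph is connected, then all agents have the same limit $x^\infty$, and*
$$
|x_i(t)-x^\infty|\le48\,r\,2^{-\lambda_2t/(384N)},\qquad\limsup_{t\to\infty}\frac1t\log|x_i(t)-x^\infty|\le-\lambda_2.
$$

*In particular, $\mathcal C$ is exponentially stable for the gradient descent flow of $V$ on every closed $C^1$ manifold and over every connected graph.*

**Proof.** (i) Use the coordinates of Lemma 5 with $p=x_1(0)$. By (11), $|u_i(0)|\le1$. As long as all agents are in $\mathcal U$ and all $|u_i|\le4$, Lemma 6 gives $|u_i|\le3$ and thus $|x_i-p|\le12r$. By continuity, these bounds and (21) hold for all time.

Since $|\dot x_i|\le4r\sum_ja_{ij}d_{ij}$, (21) shows that each path has finite length and so converges. If $x_i^\infty\ne x_j^\infty$, then $d_{ij}$ has a positive limit, and (21) forces $\int_0^\infty a_{ij}\,dt<\infty$.

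(ii) The limits agree by (i). By (4) and (21),
$$
\int_0^\infty(\operatorname{diam}x)^2\,dt\le96Nr^2/\lambda_2.
$$
Hence $\operatorname{diam}x\le r/2$ at some time not exceeding $\tau=384N/\lambda_2$. Since $S(r,N)$ is nondecreasing in $r$, the argument can be restarted with $r/2$. By induction, $\operatorname{diam}x\le2^{-k}r$ at some time not exceeding $k\tau$. Part (i) then gives $|x_i(t)-x^\infty|\le24\cdot2^{-k}r$ for $t\ge k\tau$, which is the first bound.

For the second, let $y_i=P_{x^\infty}x_i$. For large $t$ we have $|x_i-x_j|\le2|y_i-y_j|$. Also $P_{x_i}\to P_{x^\infty}$, so
$$
\dot y_i=\sum_ja_{ij}(y_j-y_i)+o(\operatorname{diam}y).
$$
By (4), $Y=\sum_i|y_i-\bar y|^2$ satisfies $\dot Y\le-(2\lambda_2-o(1))Y$. Therefore $\operatorname{diam}x$ and $|\dot x_i|$ decay faster than $e^{-\lambda t}$ for every $\lambda<\lambda_2$. Integrating $|\dot x_i|$ from $t$ to $\infty$ gives the second bound.

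Finally, for fixed $N$ we have $S(r,N)\le N\omega(r)^2\to0$ as $r\to0$. So (ii) applies with $r=\operatorname{diam}x(0)$ throughout a neighborhood of $\mathcal C$. ∎

Let $r_N(\mathcal M)$ be the supremum of all $r$ with the following property: for every connected graph on $N$ agents with constant symmetric weights, every solution with $\operatorname{diam}x(0)\le r$ converges to a point of $\mathcal C$.

**Corollary 8.** *(i) Given a modulus $\omega$, we have $\inf_Nr_N(\mathcal M)>0$ for every closed manifold with modulus $\omega$ if and only if $\sum_{k\ge1}\omega(1/k)^2<\infty$.*

*(ii) For every closed $C^{1,\alpha}$ manifold there is $c_{\mathcal M}>0$ such that*
$$
r_N(\mathcal M)\ge c_{\mathcal M}\cdot\begin{cases}1,&1/2<\alpha\le1,\\ 1/\log N,&\alpha=1/2,\\ N^{1-1/(2\alpha)},&0<\alpha<1/2.\end{cases}
$$
*For each $\alpha\le1/2$ there is a closed $C^{1,\alpha}$ surface in $\mathbb R^3$ on which the reverse inequality holds, with another constant, for all large $N$.*

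**Proof.** If the series converges, then $S(r,\infty)\to0$ as $r\to0$ by dominated convergence, and Theorem 7 applies with one $r$ for all $N$. If it diverges, then $S(r,\infty)\ge r^2S(1,\infty)=\infty$ for every $r\le1$, and Theorem 3 gives a surface with $r_N\to0$. For (ii), take $\omega(h)=\Lambda h^\alpha$ and insert $S(r,N)=\Lambda^2r^{2\alpha}\sum_{k\le N}k^{-2\alpha}$ into the same two theorems. ∎

### 3.5 Convergence over directed networks

Under the summability condition of Corollary 8, symmetry can be dropped. The CSS then converges on the time scale of the linear protocol
$$
\dot z_i=\sum_ja_{ij}(t)(z_j-z_i),\qquad z_i\in\mathbb R. \tag{22}
$$

**Theorem 9.** *Let $\mathcal M$ be a closed manifold with modulus $\omega$, and let $r\le r_0$ satisfy $S(r,\infty)\le c$. Let the number of agents and the weights $a_{ij}(t)\ge0$ be arbitrary. Suppose that $0=t_0<t_1<\cdots$ are times such that (22) shrinks the diameter of every state by a factor of at least $4$ over each $[t_k,t_{k+1}]$. Then every solution of (3) with $\operatorname{diam}x(0)\le r$ converges to a consensus point $x^\infty$, and*
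$$
|x_i(t)-x^\infty|\le16\,r\,2^{-k}\qquad\text{for }t\ge t_k.
$$

**Proof.** Use the coordinates of Lemma 5 with $N=\infty$ and $p=x_1(0)$, so that $|e_i|\le\kappa\sum_ja_{ij}d_{ij}^2$ with $\kappa\le1/32$. Let $\Psi(t,s)$ be the transition matrix of (22), which is stochastic. By variation of constants, $\dot\psi_i\le\sum_ja_{ij}(\psi_j-\psi_i)$ for all $i$ implies $\psi(t)\le\Psi(t,s)\psi(s)$ for $t\ge s$.

Fix $z\in\mathbb R^n$ with $|z|\le1$ and put $y_i=u_i-z$. While the agents are in $\mathcal U$ and all $|u_i|\le4$,
$$
\frac d{dt}|y_i|^2\le\sum_ja_{ij}\Big(|y_j|^2-|y_i|^2-\tfrac12d_{ij}^2\Big). \tag{23}
$$
So $\max_i|u_i-z|$ is nonincreasing. The case $z=0$ shows that $|u_i|\le1$, and that the agents stay in $\mathcal U$, for all time.

Let $D_k=\operatorname{diam}u(t_k)\le2$ and take $z=u_1(t_k)$. For a unit vector $v$, (20) and (23) show that $\psi_i=\langle v,y_i\rangle+2\kappa|y_i|^2$ satisfies the differential inequality above. Since $v$ is arbitrary,
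$$
\Big|u_i(t_{k+1})-\sum_j\Psi_{ij}(t_{k+1},t_k)u_j(t_k)\Big|\le2\kappa D_k^2.
$$
The hypothesis on (22) extends to vector states by projecting onto lines. Therefore $D_{k+1}\le D_k/4+4\kappa D_k^2\le D_k/2$. For $t\ge t_k$, all $u_i(t)$ lie within $D_k\le2^{1-k}$ of $u_1(t_k)$, and (11) gives the claim. ∎

Such times $t_k$ exist whenever (22) reaches consensus from every initial time and state. For a fixed connected undirected graph, one can take $t_k=k\lambda_2^{-1}\log(3\sqrt N)$.

## 4 Conclusions

Consensus is exponentially stable on all closed $C^1$ manifolds, but not on all closed Lipschitz surfaces. What goes wrong on the telescope of [1] is thus the lack of a continuous tangent plane at its tip. Regularity beyond $C^1$ governs how the basin of attraction scales with the number of agents, through the sum $\sum_{k\le N}\omega(r/k)^2$.

Our results concern this basin. The other assertion of the theorem in [1], that trajectories from all initial conditions have single limit points, relies on analyticity and is not extended here. We have not optimized the constants $c$ and $C_*$, and we do not claim that the factor $1/N$ in the uniform rate of Theorem 7 is sharp.
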